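# How Much Do Posterior Predictive Correlations Miss? Tight Rates for Batch Transductive Active Learning with Log-Concave Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

Transductive active learning often replaces the posterior by a Gaussian with the same mean and covariance, so that queries are chosen from predictive variances and correlations alone. We bound the cost of this replacement when the posterior is log-concave, its first two moments are exact, and new labels carry Gaussian noise. For every batch of $q$ labels and every test point, the squared error of the covariance-based predictor is at most $3.5(q+2)$ times the Bayes error. The Gaussian formula for information gain is accurate to $\frac12\log q+O(1)$ nats. Both rates are optimal in the worst case over noise levels: as the noise vanishes, any rule that selects from marginals and correlations can lose a factor approaching $q+1$, even with exact Bayesian prediction. Against sequential Bayesian policies we prove a factor $O((1+d)^2)$, where $d\le q$ is the largest effective dimension of a batch. We do not know whether this last exponent is optimal.

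## 1 Introduction

Wang, Sun and Grosse (2021) argued that Bayesian regression models should be judged by their *posterior predictive correlations* (PPCs) as well as their marginal uncertainty. Their downstream test was *transductive active learning* (TAL), in which labels are acquired to improve predictions at known test points. They represented each model's posterior as a Gaussian, scored batches with the resulting formula for information gain (BatchMIG), and found that more accurate PPCs led to better queries.

This leaves a basic question open. Suppose that a model estimates its marginals and PPCs perfectly. How far is it from a learner that knows the entire posterior? For a Gaussian process, nothing is lost. For an arbitrary posterior, the loss is unbounded, since a label can determine a target without being correlated with it.

We study the question for log-concave posteriors. For a batch of $q$ labels, the worst-case price of using only variances and correlations lies between $q+1$ and $3.5(q+2)$ in squared error. In information gain it is $\frac12\log q+O(1)$ nats. The upper bounds hold at every noise level, for any number of parameters, pool points and test points. The matching lower bounds use small noise.

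The upper bounds follow from one inequality. If $(y,t)\in\mathbb R^q\times\mathbb R$ has a log-concave density, and $L$ is the mean squared error of the best affine predictor of $t$ from $y$, then
$$\mathbb E\,p(t\mid y)\le\tfrac12\sqrt{(q+2)/L}.$$
This is optimal up to replacing $q+2$ by $q+1$.

We then let the fully Bayesian learner choose each query after seeing the previous labels. Under the same assumptions, we bound every eigenvalue of its posterior covariance from below, relative to the Gaussian update. Its advantage is at most quadratic in the effective dimension $d$. The advantage is bounded by a constant when the test uncertainty that remains after any batch is spread over order $d$ directions.

## 2 Setup

**Notations.** There is a finite pool and a finite test set $\mathcal T$. All probabilities are conditional on the existing training data. The vector of function values $f$ has mean $\mu$ and covariance $\Sigma$, so $\Sigma$ records exactly the marginal variances and the PPCs. Test points have positive variance.

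A query at $x$ returns $f(x)+\sigma z$, where $\sigma>0$ and $z$ is a fresh standard Gaussian. A batch $X=(x_1,\dots,x_q)$ has labels $y_X$. We fix a nonempty family $\mathcal B$ of admissible batches of size $q$, which may allow or forbid repetitions. Differential entropy is $h$, and logarithms are natural. Unless stated otherwise, $c,C>0$ are universal constants that may change between lines.

### 2.1 Models

We assume that $f$ is **log-concave**: on its affine support it has a density $e^{-V}$, with $V$ convex and possibly infinite. With fixed hyperparameters, this covers Gaussian processes trained under logistic, probit, Huber or quantile likelihoods. It also covers monotonicity and convexity constraints, and linear or last-layer models with Laplace priors. It does not generally cover a full Bayesian neural network.

### 2.2 Quantities Computed from the Covariance

For a test point $x_\star$, the Gaussian formulas for risk and BatchMIG are
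$$L(X;x_\star)=\Sigma_{\star\star}-\Sigma_{\star X}(\Sigma_{XX}+\sigma^2I)^{-1}\Sigma_{X\star},\qquad \mathbb I_G(X;x_\star)=\tfrac12\log\frac{\Sigma_{\star\star}}{L(X;x_\star)}.$$
Under any posterior, $L$ is the mean squared error of the best affine predictor. The exact Bayesian counterparts are
$$R(X;x_\star)=\mathbb E\operatorname{Var}(f(x_\star)\mid y_X),\qquad \mathbb I(X;x_\star)=h(f(x_\star))-h(f(x_\star)\mid y_X).$$
Omitting $x_\star$ denotes the average over $\mathcal T$. The *effective dimension* of a batch is
$$d(X)=\operatorname{tr}\big[\Sigma_{XX}(\Sigma_{XX}+\sigma^2I)^{-1}\big]\le q.$$

## 3 Bounding What PPCs Miss

### 3.1 If We Query One Batch

**Theorem 1.** *For every log-concave posterior, batch $X$ of size $q$, and test point $x_\star$,*
$$R(X;x_\star)\le L(X;x_\star)\le\tfrac{125}{36}(q+2)\,R(X;x_\star),$$
$$-1.42\le \mathbb I(X;x_\star)-\mathbb I_G(X;x_\star)\le\tfrac12\log(q+2)+0.73.$$
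*Consequently, if $X_L$ minimizes $L$ and $X_G$ maximizes $\mathbb I_G$ over $\mathcal B$, then*
$$L(X_L)\le3.5(q+2)\min_{\mathcal B}R,\qquad \mathbb I(X_G)\ge\max_{\mathcal B}\mathbb I-\tfrac12\log(q+2)-2.15.$$

The main step is the following inequality, proved in Appendix A.

**Theorem 2.** *Let $(y,t)\in\mathbb R^q\times\mathbb R$ have a log-concave density, and let $L=\min_{a,b}\mathbb E(t-a^\top y-b)^2$. Then*
$$\mathbb E\,p(t\mid y)\le\tfrac12\sqrt{(q+2)/L}.$$

**Remark 1.** Suppose that the uniform law on a convex body $K\subset\mathbb R^n$ has identity covariance. Theorem 2 says that every hyperplane projection of $K$ has volume at most $\frac12\sqrt{n+1}\operatorname{vol}(K)$. The elementary bound through the inradius has order $n$, which corresponds to a factor $q^2$ in risk.

**Remark 2.** Theorem 1 also holds, with the same proof, for independent centered log-concave noise of variance $\sigma^2$.

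*Proof of Theorem 1.* The pair $(y,t)=(y_X,f(x_\star))$ is log-concave with nonsingular covariance, so Theorem 2 applies. Every density $g$ on $\mathbb R$ with standard deviation $s$ satisfies $\int g^2\ge3/(5\sqrt5\,s)$ (Hodges and Lehmann, 1956). Applying this to $p(\cdot\mid y)$ and using Jensen's inequality gives
$$\frac{3}{5\sqrt{5R}}\le\mathbb E\,p(t\mid y)\le\tfrac12\sqrt{(q+2)/L}.$$
This is the upper bound on $L$. The bound $R\le L$ is immediate.

For information, Jensen's inequality and the maximum-entropy property of the Gaussian give
$$\tfrac12\log\frac{4L}{q+2}\le-\log\mathbb E\,p(t\mid y)\le h(t\mid y)\le\tfrac12\log(2\pi eL).$$
A log-concave density on $\mathbb R$ with standard deviation $s$ is bounded by $1/s$ (Lovász and Vempala, 2007). Hence
$$\tfrac12\log\Sigma_{\star\star}\le h(t)\le\tfrac12\log(2\pi e\Sigma_{\star\star}).\tag{1}$$
Subtract, and use $\frac12\log(2\pi e)<1.42$ and $\frac12\log(\pi e/2)<0.73$. The claims about $X_L$ and $X_G$ follow by averaging over $\mathcal T$ and comparing with an optimal batch. ∎

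### 3.2 If We Query Sequentially

A sequential policy chooses each $x_i$ from the earlier labels and independent randomness. Its labels need not be jointly log-concave, so Theorem 2 no longer applies.

Write $f(x)=\mu_x+\sigma\langle a_x,w\rangle$, where $w\in\mathbb R^n$ is log-concave and *isotropic* (centered, with identity covariance). For the realized queries $X$, put $M=\sum_i a_{x_i}a_{x_i}^\top$. The Gaussian update assigns covariance $(I+M)^{-1}$ to $w$. Let $S$ be its true covariance given the transcript, and let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $(I+M)^{1/2}S(I+M)^{1/2}$.

**Theorem 3.** *For every log-concave posterior and sequential policy with $q$ queries, there is a function $\Delta\ge0$ of the transcript such that $\mathbb E\Delta\le C\,\mathbb E\,d(X)$ and*
$$\lambda_k\ge c\Big(\frac{k}{k+\Delta}\Big)^2\qquad\text{for all }1\le k\le n.$$

The proof is in Appendix B. To convert the theorem to a risk bound, take the Gaussian-updated covariance matrix of the test values and discard its $k-1$ largest eigenvalues. Let $L_k(X)$ be the sum of the remaining ones, divided by $|\mathcal T|$. Thus $L_1=L$.

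**Corollary 1.** *Let the posterior be log-concave, and let $d_*=\max_{\mathcal B}d$. Every sequential policy whose queries form a batch in $\mathcal B$, combined with any predictor, has average test error at least*
$$c\,\max_{k\ge1}\Big(\frac{k}{k+d_*}\Big)^2\min_{X\in\mathcal B}L_k(X).$$

**Remark 3.** With $k=1$, the batch $X_L$ and its affine predictor are within a factor $C(1+d_*)^2$ of every such policy. If $L_k\ge L/2$ on $\mathcal B$ for some $k\ge\varepsilon d_*$, the factor is $C(1+1/\varepsilon)^2$. This condition involves only $\Sigma$ and $\sigma$.

*Proof.* Let $G=(I+M)^{-1}$. We have $S\succeq\lambda_kG^{1/2}(I-\Pi)G^{1/2}$ for a projection $\Pi$ of rank $k-1$. The average posterior test variance is therefore at least $\lambda_kL_k(X)$. Apply Theorem 3 and Jensen's inequality in $\Delta$. For $k>n$, we have $L_k=0$. ∎

## 4 Related Works

**Transductive selection and joint predictions.** Targeted information gain goes back to MacKay (1992). Hübotter et al. (2024) analyze transductive selection for Gaussian processes, and Mussmann (2026) bounds the loss from greedy selection in Bayesian linear regression. These works address optimization within a Gaussian model, whereas we bound the error of the Gaussian criterion itself. Osband et al. (2022) argue for evaluating higher-order joint predictions. Theorems 1 and 4 quantify what such information can add in batch TAL under log-concavity.

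**Gaussian comparisons for log-concave measures.** By the slicing theorem (Klartag and Lehec, 2024), a log-concave vector has Gaussian entropy up to a constant per coordinate. Applied directly, this bounds the BatchMIG error by $O(q)$ nats. The closest estimate we know to Theorem 1 is the varentropy inequality $\operatorname{Var}V(y)\le q$ for a log-concave $y\sim e^{-V}$ in $\mathbb R^q$ (see Fradelizi, Madiman and Wang, 2016). It yields the factor $q+1$ for one special target, namely $V(y)$ plus an independent standard exponential. Theorem 1 gives this order for every jointly log-concave target.

**Sources of the techniques.** Appendix A uses moment maps (Cordero-Erausquin and Klartag, 2015), their differentiated Monge–Ampère equation (Klartag, 2014), and their Stein kernels (Fathi, 2019). Chen and Klartag (2026) and Letwin (2026) used this framework for sharp variance bounds on quadratic forms.

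Lemma 1 is closely related to the local form of the logarithmic Brunn–Minkowski inequality, whose symmetric case is proved in a preprint of OpenAI (2026). We believe that the same tensor estimate underlies that work, although we have not compared the proofs. We claim no novelty for the lemma and prove it in full.

In Appendix B, controlling exponential tilts through the thin-shell bound follows Eldan and Klartag (2011).

## 5 Examples

### 5.1 Is the Factor $q$ Necessary?

As in the benchmark of Wang et al., we separate selection from prediction and allow exact Bayesian prediction.

**Theorem 4.** *Fix $q,Q\ge1$ and $N\ge q$. Consider any rule, possibly randomized, that selects $Q$ queries using only the one-point marginal laws and $\Sigma$. There is a log-concave posterior with $N$ pool points and one test point such that:*

1. *With probability at least $1-qQ/N$, the selected batch has $R=q+1$ and $\mathbb I=0$.*
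2. *Some batch of size $q$ has $L=q+1$ and $\mathbb I_G=0$, but*
$$R\le1+q\sigma^2,\qquad \mathbb I\ge\tfrac12\log\frac{q+1}{1+q\sigma^2}-1.42.$$

*Proof.* Let the pool values $f_1,\dots,f_N$ be independent with density $\frac12e^{-|s|}$. For a set $J$ of $q$ indices, let the test value be
$$t=\sum_{i\in J}|f_i|+E,$$
where $E$ is an independent standard exponential. The joint density is proportional to $\exp(-t-\sum_{i\notin J}|f_i|)$ on the convex set $\{t\ge\sum_{i\in J}|f_i|\}$, so it is log-concave.

For every $J$, the variable $t$ has the $\mathrm{Gamma}(q+1)$ law and is uncorrelated with each $f_i$. The rule's input therefore does not depend on $J$. By averaging, some $J$ is missed entirely with probability at least $1-qQ/N$. On that event the labels are independent of $t$, which proves the first claim.

Now query $J$ and predict with $\sum_{i\in J}|y_i|$ plus the constant that removes the bias. The error is $1+q\operatorname{Var}(|f_1|-|y_1|)\le1+q\sigma^2$. The information bound follows from (1) and $h(t\mid y)\le\frac12\log(2\pi eR)$. ∎

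With noiseless labels on $J$, this example has $\mathbb E\,p(t\mid y)=\frac12$ and $L=q+1$. So the quantity $q+2$ in Theorem 2 cannot be reduced below $q+1$.

### 5.2 Is Log-Concavity Necessary?

Some assumption is needed even for $q=1$. Remove the exponential term above and take $t=|f_1|$. Then $L=1$ and $R\le\sigma^2$, so the ratio is unbounded.

## 6 Conclusion

For log-concave posteriors, exact variances and PPCs determine the risk of a batch of $q$ labels up to a worst-case factor of order $q$. They determine its information gain up to $\frac12\log q+O(1)$ nats. Against sequential policies, the worst-case factor lies between orders $q$ and $q^2$, and we have not closed this gap. The results do not account for errors in estimating the PPCs or in optimizing the batch.

## References

- Chen, Y. and Klartag, B. (2026). Digesting the proof of the sharp thin-shell inequality. arXiv:2607.23307.
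- Cordero-Erausquin, D. and Klartag, B. (2015). Moment measures. *J. Funct. Anal.*
- Eldan, R. and Klartag, B. (2011). Approximately Gaussian marginals and the hyperplane conjecture. *Contemp. Math.*
- Fathi, M. (2019). Stein kernels and moment maps. *Ann. Probab.*
- Fathi, M. and Mikulincer, D. (2022). Stability estimates for invariant measures of diffusion processes, with applications to stability of moment measures and Stein kernels. *Ann. Sc. Norm. Super. Pisa.*
- Fradelizi, M., Madiman, M. and Wang, L. (2016). Optimal concentration of information content for log-concave densities. *High Dimensional Probability VII.*
- Hodges, J. and Lehmann, E. (1956). The efficiency of some nonparametric competitors of the t-test. *Ann. Math. Statist.*
- Hübotter, J. et al. (2024). Transductive active learning: theory and applications. arXiv:2402.15898.
- Klartag, B. (2014). Logarithmically-concave moment measures I. *Geometric Aspects of Functional Analysis.*
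- Klartag, B. and Lehec, J. (2024). Affirmative resolution of Bourgain's slicing problem using Guan's bound. arXiv:2412.15044.
- Klartag, B. and Lehec, J. (2025). Thin-shell bounds via parallel coupling. arXiv:2507.15495.
- Letwin, B. (2026). The KLS constant is $O(\log^{1/4}n)$. arXiv:2607.24164.
- Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms.*
- MacKay, D. (1992). Information-based objective functions for active data selection. *Neural Computation.*
- Mussmann, S. (2026). The approximation ratio for the risk of myopic Bayesian active learning for linear regression. arXiv:2607.06642.
- OpenAI (2026). The logarithmic Brunn–Minkowski conjecture. Preprint, github.com/openai/math.
- Osband, I. et al. (2022). Evaluating high-order predictive distributions in deep learning. *UAI.*
- Wang, C., Sun, S. and Grosse, R. (2021). Beyond marginal uncertainty: how accurately can Bayesian regression models estimate posterior predictive correlations? *AISTATS.* arXiv:2011.03178.

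## A Proof of Theorem 2

Notation is local to each appendix. We first prove an inequality for the convex summands of a smooth potential. We then apply it to barriers that approximate the epigraph of a general potential.

### A.1 Moment Coordinates

Let $x\sim e^{-V}$ be centered in $\mathbb R^n$, with $V$ smooth and $\alpha I\preceq H:=\nabla^2V\preceq\alpha^{-1}I$ for some $\alpha>0$. There is a smooth $\psi$ with $\alpha I\preceq\nabla^2\psi\preceq\alpha^{-1}I$ such that $x=\nabla\psi(\xi)$ for $\xi\sim e^{-\psi}$. Existence is due to Cordero-Erausquin and Klartag (2015). The bounds and smoothness follow from Caffarelli's contraction and regularity theorems (see Fathi and Mikulincer, 2022).

Put $\tau(x)=\nabla^2\psi(\xi)$. Derivatives $\partial_i$ are in $x$, and repeated indices are summed. Since $\partial/\partial\xi_i=\tau^{ij}\partial_j$, the tensor $\Psi^{ijk}=\tau^{il}\partial_l\tau^{jk}$ is the third derivative of $\psi$. In particular, it is fully symmetric.

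Let $\delta_i=-\partial_i+\partial_iV$ be the adjoint of $\partial_i$ in $L^2(e^{-V})$. It satisfies $\partial_k\delta_i=\delta_i\partial_k+H_{ki}$. Integration by parts in $\xi$ gives $\delta_i\tau^{ij}=x^j$, and hence
$$\mathbb E\operatorname{tr}(H\tau)=\mathbb E\langle x,\nabla V\rangle=n.\tag{2}$$

Define $\mathcal Lu=\delta_i(\tau^{ij}\partial_ju)=\langle x,\nabla u\rangle-\operatorname{tr}(\tau\nabla^2u)$. In the other coordinates, $\mathcal Lu=\langle\nabla V,\nabla_\xi u\rangle-\operatorname{tr}(\tau^{-1}\nabla_\xi^2u)$. Differentiating $V(\nabla\psi)=\psi+\log\det\nabla^2\psi$ twice in $\xi$ therefore yields
$$\tau=\tau H\tau+Q+\mathcal L\tau,\qquad Q^{ij}=(\tau^{-1})_{ab}(\tau^{-1})_{cd}\Psi^{aci}\Psi^{bdj}.\tag{3}$$

For $u\in C_c^\infty(\mathbb R^n)$, set
$$U=\nabla^2u,\quad W=\tau U\tau,\quad \mathcal Du=\delta_j\delta_iW^{ij},\quad \mathcal E(u)=\mathbb E\operatorname{tr}(HW\tau^{-1}W).$$

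**Lemma 1.** *For every $v\in\mathbb R^n$, we have $\mathcal E(u)\le\mathbb E(\mathcal Du-\partial_vV)^2$.*

*Proof.* Let $w^j=\delta_iW^{ij}$, with Jacobian $J^j_k=\partial_kw^j$. The commutation rule gives
$$\mathbb E(\mathcal Du-\partial_vV)^2=\mathbb E\operatorname{tr}J^2+\mathbb E\langle H(w-v),w-v\rangle\ge\mathbb E\operatorname{tr}J^2.$$
Expanding $w$, we find
$$w^j=x^aU_{ab}\tau^{bj}-\tau^{ia}(\partial_iU_{ab})\tau^{bj}-U_{ab}\Psi^{abj}=\frac{\partial}{\partial\xi_j}(\mathcal Lu-u).$$
Thus $J-\tau U$ is a symmetric matrix times $\tau^{-1}$, and its square has nonnegative trace. It follows that
$$\mathbb E\operatorname{tr}J^2\ge2\,\mathbb E\operatorname{tr}(J\tau U)-\mathbb E\operatorname{tr}(\tau U\tau U).\tag{4}$$

We compute both terms on the right. The integrands below are full contractions, so at each point we may evaluate them in linear coordinates where $\tau=I$. In those coordinates put
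$$D_{abc}=\partial_aU_{bc},\qquad P_{abc}=\Psi^{abi}U_{ic},\qquad P'_{abc}=P_{acb}.$$
Then $\partial_kW^{ij}=D_{kij}+P_{kij}+P'_{kij}$ and $\partial_i(\tau U)^k_j=D_{kij}+P_{kij}$. Commuting $\partial_k$ with $\delta_i$ and integrating by parts,
$$\begin{aligned}\mathbb E\operatorname{tr}(J\tau U)&=\mathcal E(u)+\mathbb E\big[\partial_kW^{ij}\,\partial_i(\tau U)^k_j\big]\\&=\mathcal E(u)+\mathbb E\big[|D|^2+3\langle D,P\rangle+|P|^2+\langle P,P'\rangle\big].\end{aligned}$$
Pairing (3) with $U\tau U$ and integrating by parts,
$$\begin{aligned}\mathbb E\operatorname{tr}(\tau U\tau U)&=\mathcal E(u)+\mathbb E|P|^2+\mathbb E\big[\Psi^{lij}\partial_l(U\tau U)_{ij}\big]\\&=\mathcal E(u)+\mathbb E\big[|P|^2+2\langle D,P\rangle+\langle P,P'\rangle\big].\end{aligned}$$

Let $\bar P$ be the full symmetrization of $P$. Since $P$ is symmetric in its first two indices, $|\bar P|^2=\frac13(|P|^2+2\langle P,P'\rangle)$. Also $\langle D,P\rangle=\langle D,\bar P\rangle$. The right side of (4) therefore equals
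$$\mathcal E(u)+\mathbb E\Big[2|D+\bar P|^2+\tfrac13\big(|P|^2-\langle P,P'\rangle\big)\Big],$$
which is at least $\mathcal E(u)$ because $|P'|=|P|$. ∎

**Lemma 2.** *Every function in $L^2(e^{-V})$ that is orthogonal to the affine functions is an $L^2$ limit of functions $\mathcal Du$ with $u\in C_c^\infty$.*

*Proof.* It suffices to show that any $g$ with $\|g\|_2=1$ that is orthogonal to all $\mathcal Du$ is affine. The operator $\mathcal D$ is elliptic and formally self-adjoint, with smooth coefficients, so $g$ is smooth.

For $r\ge1$, let $\chi(x)=\chi_0(x/r)$, where $0\le\chi_0\le1$ is smooth, compactly supported, and equal to one on the unit ball. Put $a=\|\chi^2\nabla^2g\|_2$ and $b=\|\chi\nabla g\|_2$. In this proof, constants may depend on $n$ and $\alpha$ but not on $r$.

Taking $u=\chi^4g$ gives $\mathbb E\operatorname{tr}\big(\tau\nabla^2g\,\tau\nabla^2(\chi^4g)\big)=0$, whence
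$$a\le C(b/r+1/r^2).\tag{5}$$
The identity $\mathbb E[\chi^2g\,\mathcal Lg]=\mathbb E\langle\tau\nabla g,\nabla(\chi^2g)\rangle$ gives $b^2\le C(a+rb)$. Together these imply $b\le Cr$ and $a\le C$.

Letting $r\to\infty$ shows that $\nabla^2g\in L^2$. The Poincaré inequality for $e^{-V}$ then gives $\nabla g\in L^2$. So $b$ is bounded, and (5) forces $\nabla^2g=0$. ∎

**Proposition 1.** *Let $x\sim e^{-V}$ in $\mathbb R^n$ have covariance $K$, with $V$ smooth and $\alpha I\preceq\nabla^2V\preceq\alpha^{-1}I$. Let $V_1,\dots,V_m$ be smooth and convex, with $V-\sum_iV_i$ convex. Then for every $v\in\mathbb R^n$,*
$$\sum_i\Big|\mathbb E\,\partial_vV_i-\operatorname{Cov}\big(V_i,\langle K^{-1}v,x\rangle\big)\Big|\le\sqrt{n\,v^\top K^{-1}v}.$$

*Proof.* Translate so that $x$ is centered, and write $H_i=\nabla^2V_i$. For each $i$, integration by parts and Cauchy–Schwarz give
$$|\mathbb E[V_i\,\mathcal Du]|=|\mathbb E\operatorname{tr}(H_iW)|\le\big(\mathbb E\operatorname{tr}(H_i\tau)\big)^{1/2}\big(\mathbb E\operatorname{tr}(H_iW\tau^{-1}W)\big)^{1/2}.$$
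Sum over $i$, and use Cauchy–Schwarz, $\sum_iH_i\preceq H$, (2) and Lemma 1:
$$\sum_i|\mathbb E[V_i\,\mathcal Du]|\le\sqrt n\,\|\mathcal Du-\partial_vV\|_2.$$
The function $\partial_vV-\langle K^{-1}v,x\rangle$ is orthogonal to all affine functions. By Lemma 2, we may let $\mathcal Du$ converge to it in $L^2$. Each $V_i$ has at most quadratic growth, so it lies in $L^2$ and satisfies $\mathbb E[V_i\partial_vV]=\mathbb E\,\partial_vV_i$. Passing to the limit proves the claim. ∎

### A.2 Lifting to the Epigraph

Now let $x=(y,t)\in\mathbb R^{q+1}$ have a log-concave density $p=e^{-V}$ and covariance $K$. If $e$ is the last coordinate vector, then $e^\top K^{-1}e=1/L$.

**Step 1: barriers.** Suppose first that $V=\max_i\ell_i$ for finitely many distinct affine functions $\ell_i$. Let $\tilde K$ be the covariance of the density $e^{-s}\mathbf 1\{s\ge V(x)\}$ on $\mathbb R^{q+2}$. Its $x$-marginal is $p$. By the Schur complement formula, we can choose $\beta$ so that $v=(e,\beta)$ satisfies $v^\top\tilde K^{-1}v=1/L$.

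Let $\rho(r)=\log(1+e^r)$. For $\kappa\ge4$, define
$$V_i=\rho\big(\kappa(\ell_i(x)-s)\big),\qquad V^\kappa=s+\sum_iV_i+\frac{|x|^2+s^2}{\kappa}.$$
Proposition 1 applies in dimension $q+2$ to the law proportional to $e^{-V^\kappa}$. Write $\mathbb E_\kappa$ for expectation under this law.

**Step 2: the limit $\kappa\to\infty$.** Both $e^{-V^\kappa}$ and $V_i^2e^{-V^\kappa}$ are bounded by
$$Ce^{-s-\frac\kappa2(V(x)-s)_+}\le Ce^{-V(x)-|s-V(x)|}.$$
Almost everywhere, the first converges to $e^{-s}\mathbf 1\{s\ge V(x)\}$ and the second to zero. By dominated convergence, the normalizing constant tends to one, the covariance tends to $\tilde K$, and $\mathbb E_\kappa V_i^2\to0$. The covariance terms in Proposition 1 therefore vanish in the limit.

The remaining terms are
$$\mathbb E_\kappa\partial_vV_i=(\partial_t\ell_i-\beta)\,\mathbb E_\kappa\big[\kappa\rho'(\kappa(\ell_i-s))\big].$$
Substitute $r=\kappa(\ell_i(x)-s)$ in the last expectation. On the set $\Omega_i$ where $\ell_i$ is the unique maximum, the integrand converges to $p(x)\rho'(r)e^{-\rho(r)}$. Since $\int\rho'e^{-\rho}=1$, Fatou's lemma bounds the lower limit of that expectation from below by $\int_{\Omega_i}p$. The sets $\Omega_i$ cover almost every point, so Proposition 1 gives
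$$\mathbb E|\partial_tV-\beta|\le\sqrt{(q+2)/L}.\tag{6}$$

**Step 3: conditional densities.** Let $\chi(y,t)=2\int_{-\infty}^tp(t'\mid y)\,dt'-1$. Then $|\chi|\le1$ and $\mathbb E[\chi\mid y]=0$. Integration by parts in $t$ gives
$$2\,\mathbb E\,p(t\mid y)=\mathbb E\,\partial_t\chi=\mathbb E[(\partial_tV-\beta)\chi].$$
Together with (6), this proves the theorem for piecewise affine $V$.

**Step 4: general potentials.** Take $V$ lower semicontinuous. Integrability implies $V\ge a\|x\|_1-b$ for some $a>0$ and $b\in\mathbb R$. Thus $V$ is an increasing limit of finite maxima of affine functions, each maximum obeying this lower bound. By dominated convergence, the normalized densities and their $y$-marginals converge pointwise, and their covariances converge. Fatou's lemma, applied to $\iint p(y,t)^2/p(y)\,dt\,dy$, completes the proof. ∎

## B Proof of Theorem 3

We use Prékopa's theorem that marginals of log-concave functions are log-concave. We also use two results for a vector $Z$ with a log-concave density on $\mathbb R^j$:

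- **Slicing** (Klartag and Lehec, 2024): $|h(Z)-\frac12\log\det\operatorname{Cov}Z|\le Cj$.
- **Thin shell** (Klartag and Lehec, 2025): if $Z$ is isotropic, then $\operatorname{Var}|Z|^2\le Cj$.

### B.1 Fixing a Transcript

Let $p$ be the law of $w$, and write $H(\pi)=\mathrm{KL}(\pi\|p)$. For $N\succeq0$, put $\Gamma(N)=\frac12\log\det(I+N)$ and $d(N)=\operatorname{tr}[N(I+N)^{-1}]$. Abbreviate $\Gamma=\Gamma(M)$ and $d=d(M)=d(X)$.

For any matrix $A$ with $n$ columns, the function
$$F_A(y)=-\log\int e^{-|y-Aw|^2/2}\,p(dw)$$
is convex. The Gibbs variational principle states that
$$F_A(y)=\min_\pi\Big\{H(\pi)+\tfrac12\mathbb E_\pi|y-Aw|^2\Big\}.\tag{7}$$

Let $A$ have rows $a_{x_i}^\top$, and let $y=Aw+z$ be the centered and rescaled labels. The policy contributes no factor to the likelihood, so the posterior $\nu$ given the transcript is the minimizer in (7). Let $b$ be its mean, and set
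$$r=y-Ab,\qquad m=\operatorname{tr}(MS),\qquad \Xi=\mathbb E_\nu\langle y-Aw,Aw\rangle=\langle r,Ab\rangle-m.$$
Each $z_i$ is independent of $(x_i,w)$, so $\mathbb E\,\Xi=0$. The rest of the proof is deterministic.

We have
$$F_A(y)=H(\nu)+\tfrac12(|r|^2+m),\qquad\nabla F_A(y)=r,\qquad\nabla^2F_A(y)=I-ASA^\top.\tag{8}$$
Convexity therefore gives $M^{1/2}SM^{1/2}\preceq I$ and
$$F_A(y-\varepsilon Ab)\ge F_A(y)-\varepsilon(\Xi+m).\tag{9}$$

### B.2 Three Lemmas

Let $\Lambda(\theta)=\log\mathbb E_pe^{\langle\theta,w\rangle}$. On its open domain, let $p_\theta\propto e^{\langle\theta,w\rangle}p$ have mean $b_\theta$ and covariance $S_\theta$. Put $\ell_\theta=\langle\theta,b_\theta\rangle^{1/2}$.

**Lemma 3.** *Let $N\succeq0$, and let $N_\theta$ be either $S_\theta^{1/2}NS_\theta^{1/2}$ or $S_\theta^{-1/2}NS_\theta^{-1/2}$. Then*
$$d(N_\theta)\le C(d(N)+\ell_\theta^2),\qquad\Gamma(N_\theta)\le\Gamma(N)+C(d(N)+\ell_\theta^2).$$
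*Moreover, if $N=A'^\top A'$, then for every vector $e$,*
$$F_{A'}(A'b_\theta+e)\le\tfrac12|e|^2+\Gamma(N)+C(d(N)+\ell_\theta^2).\tag{10}$$

*Proof.* A matrix $0\preceq R\preceq I$ is an average of orthogonal projections whose mean rank is $\operatorname{tr}R$. The thin-shell bound and the triangle inequality thus give $\operatorname{Var}(Z^\top RZ)\le C\operatorname{tr}R$ for isotropic log-concave $Z$.

Follow the path $s\theta$ for $0\le s\le1$, and index all quantities by $s$. Let $Z$ be the whitened version of $w\sim p_{s\theta}$, and put $\xi_s=S_s^{1/2}\theta$. Then
$$E_s:=S_s^{-1/2}\dot S_sS_s^{-1/2}=\mathbb E\big[\langle\xi_s,Z\rangle ZZ^\top\big],\qquad\text{so}\qquad|\operatorname{tr}(RE_s)|\le C|\xi_s|\sqrt{\operatorname{tr}R}.$$
The derivatives of $2\Gamma(N_s)$ and $d(N_s)$ are $\pm\operatorname{tr}(RE_s)$, with $R=N_s(I+N_s)^{-1}$ and $R=N_s(I+N_s)^{-2}$ respectively. Both have absolute value at most $C|\xi_s|\sqrt{d(N_s)}$.

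Since $\int_0^1|\xi_s|^2ds=\ell_\theta^2$, integration gives $\sqrt{d(N_s)}\le\sqrt{d(N)}+C\ell_\theta$. Substituting this into the derivative of $\Gamma(N_s)$ gives the second bound.

For (10), draw $w\sim p_\theta$ and observe $O=A'w+z'$ with standard Gaussian noise. Let $\hat w=\mathbb E[w\mid O]$. Apply Jensen's inequality, and then (7) with the conditional law of $w$:
$$\begin{aligned}F_{A'}(A'b_\theta+e)&\le\mathbb E\,F_{A'}(A'\hat w+e)\\&\le H(p_\theta)+\mathbb I(w;O)+\tfrac12|e|^2+\tfrac12\mathbb E|A'(w-\hat w)|^2.\end{aligned}$$
Here $H(p_\theta)\le\ell_\theta^2$ because $\Lambda\ge0$. With $N_\theta=S_\theta^{1/2}NS_\theta^{1/2}$, the mutual information is at most its Gaussian value $\Gamma(N_\theta)$. The last expectation is at most the affine estimation error $d(N_\theta)$. The first part of the lemma now gives (10). ∎

**Lemma 4.** *Let $B\in\mathbb R^{n\times k}$ be injective, with $B^\top B\preceq I$. There is a random vector $U\in\mathbb R^k$ such that $BU=b_\theta$ for some $\theta=\theta(U)$, and*
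$$\mathbb EU=0,\qquad\mathbb E\big[|U|^2+\ell_\theta^2\big]=k,\qquad h(U)\ge-Ck.$$

*Proof.* We use standard facts about exponential families with a density. The map $\theta\mapsto b_\theta$ is a diffeomorphism onto the interior of the support of $p$. The Legendre transform $\Lambda^*$ has gradient $\theta$ and Hessian $S_\theta^{-1}$ at $b_\theta$, and it tends to infinity at the boundary.

Put $\Phi(u)=\Lambda^*(Bu)+|u|^2/2$. Then $\nabla\Phi$ is a diffeomorphism from the open domain of $\Phi$ onto $\mathbb R^k$. The transform $\Phi^*$ grows at least linearly and satisfies $0\le\Phi^*(\zeta)\le|\zeta|^2/2$.

Draw $\zeta$ with density proportional to $e^{-\Phi^*}$. The last bounds imply $h(\zeta)\ge0$. Let $U=\nabla\Phi^*(\zeta)$. Integration by parts gives $\mathbb EU=0$ and $\mathbb E\langle\zeta,U\rangle=k$. Since $\zeta=B^\top\theta+U$, we have $\langle\zeta,U\rangle=\ell_\theta^2+|U|^2$. Finally,
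$$h(U)=h(\zeta)-\mathbb E\log\det(I+B^\top S_\theta^{-1}B)\ge-Ck$$
by Lemma 3 with $N=BB^\top$. ∎

**Lemma 5.** *$H(\nu)\ge\Gamma+m-Cd$.*

*Proof.* Let $E$ be spanned by the eigenvectors of $M$ with eigenvalue above one. Let $M_0$ be the restriction of $M$ to $E^\perp$. Then
$$\dim E+\operatorname{tr}M_0\le2d,\qquad\Gamma\le\tfrac12\log\det(M|_E)+d.$$
Compress $S$ to $E^\perp$. Let $J$ be the span of its eigenvectors with eigenvalue above a constant $K\ge1$, chosen below, and put $j=\dim J$.

Since $M^{1/2}SM^{1/2}\preceq I$, the block $E$ contributes at most $\dim E$ to $m$, and the rank-$j$ part of the compression contributes at most $j$. The rest contributes at most $K\operatorname{tr}M_0$. Hence
$$m\le j+2Kd.\tag{11}$$

Let $Z\sim\nu$ and $Z'\sim p$ be independent, and project both onto $E\oplus J$. Write $e^{-\varphi}$ for the density of $Z'$. Nonnegativity of relative entropy and convexity of $\varphi$ give
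$$2h\big(\tfrac{Z+Z'}2\big)\le2\,\mathbb E\varphi\big(\tfrac{Z+Z'}2\big)\le\mathbb E\varphi(Z)+h(Z').$$
The chain rule, and the fact that conditioning reduces entropy, give $h(Z+Z')\ge h(Z_J)+h(Z')-h(Z'_J)$. By slicing for $Z'$ and $Z'_J$,
$$\mathbb E\varphi(Z)\ge2h(Z_J)-C(d+j).$$
Data processing and subadditivity of entropy now yield
$$H(\nu)\ge\mathbb E\varphi(Z)-h(Z)\ge h(Z_J)-h(Z_E)-C(d+j).$$

Since $\operatorname{Cov}Z_E\preceq(M|_E)^{-1}$, we have $h(Z_E)\le-\Gamma+Cd$. Since $\nu$ is log-concave, slicing gives $h(Z_J)\ge\frac j2\log K-Cj$. For a sufficiently large universal $K$, we obtain $H(\nu)\ge\Gamma+j-Cd$. Combining this with (11) proves the lemma. ∎

### B.3 Bounding the Eigenvalues

Apply (9) with $\varepsilon=1$, and (10) with $A'=A$, $\theta=0$ and $e=r$. By (8) and Lemma 5,
$$\Xi\ge H(\nu)-\tfrac m2-\Gamma-Cd\ge-Cd.$$
Define $\Delta=\Xi+C_0d$ with a sufficiently large universal $C_0$. Then $\Delta\ge0$ and $\mathbb E\Delta=C_0\mathbb E\,d$.

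Fix $k$ and put $\eta=\sqrt{\lambda_k}$. We may assume that $\eta\le1$. Let $O\in\mathbb R^{n\times k}$ hold orthonormal eigenvectors for $\lambda_1,\dots,\lambda_k$, and define
$$T=O^\top(I+M)^{1/2},\qquad B=(I+M)^{-1/2}O,\qquad A'=\begin{pmatrix}A\\T/\eta\end{pmatrix}.$$
Then $TB=I$, $B^\top(I+M)B=I$ and $TST^\top\preceq\eta^2I$. We bound $F_{A'}$ at two kinds of points and interpolate between them.

First, put $\zeta_0=Tb/\eta$. Jensen's inequality gives
$$F_{A'}(y,\zeta_0)=F_A(y)-\log\mathbb E_\nu e^{-|T(w-b)|^2/(2\eta^2)}\le F_A(y)+\tfrac k2.\tag{12}$$

Second, take $U$ from Lemma 4. The matrix $N=A'^\top A'$ satisfies $d(N)\le d+k$ and $\Gamma(N)=\Gamma+\frac k2\log(1+\eta^{-2})$. Also $(r,U/\eta)=A'BU+(r-ABU,0)$. Using (10), $\mathbb EU=0$ and $|ABU|\le|U|$, we get
$$\mathbb E\,F_{A'}(r,U/\eta)\le\tfrac12|r|^2+\Gamma+k\log\tfrac1\eta+C(d+k).\tag{13}$$

For $0<\varepsilon<1$ and every $u\in\mathbb R^k$, convexity gives
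$$F_{A'}\big(y-\varepsilon Ab,\,(1-\varepsilon)\zeta_0+\varepsilon u/\eta\big)\le(1-\varepsilon)F_{A'}(y,\zeta_0)+\varepsilon F_{A'}(r,u/\eta).$$
Negate, exponentiate and integrate over $u$. Use the identity $\int e^{-F_{A'}(y',\zeta)}d\zeta=(2\pi)^{k/2}e^{-F_A(y')}$ on the left. On the right, use (12) and the inequality $\log\int e^{-g}\ge h(U)-\mathbb Eg(U)$. This gives
$$\tfrac k2\log2\pi-F_A(y-\varepsilon Ab)\ge k\log\tfrac\varepsilon\eta-(1-\varepsilon)\big(F_A(y)+\tfrac k2\big)+h(U)-\varepsilon\,\mathbb E\,F_{A'}(r,U/\eta).$$
Substituting (8), (9), (13) and $h(U)\ge-Ck$, we obtain
$$k\log\tfrac\varepsilon\eta\le Ck+\varepsilon\Big[\Xi+\tfrac m2-H(\nu)+\Gamma+Cd\Big]+\varepsilon k\log\tfrac1\eta.$$
By Lemma 5, the bracket is at most $\Delta$ when $C_0$ is large enough. Choose $\varepsilon=k/(2(k+\Delta))\le\frac12$. Then
$$(1-\varepsilon)\log\tfrac1\eta\le\log\tfrac1\varepsilon+C.$$
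Since $\varepsilon\log(1/\varepsilon)\le1-\varepsilon$, this implies $\eta\ge c\varepsilon$. Squaring proves Theorem 3. ∎
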